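\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Definition]{definition}
\declaretheorem[name=Remark,style=remark]{remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fr}[1]{\langle #1\rangle}

\title{The Exact Error of the Lov\'asz Extension\\ Under Approximate Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lov\'asz extension of a submodular function is its convex closure. Ajayi, Lee, and Schaefer showed that if an increasing function on $n$ elements violates diminishing returns by at most $D$, then the two extensions differ by at most $nD$. In this paper, we determine the worst-case difference exactly, at every point of the hypercube. It is $D\big(\sum_s x_s(1-x_s)-\rho(x)\big)$ for an explicit term $\rho(x)\in[0,1)$, and its maximum is $\lfloor n^2/4\rfloor D/n$. We also find the best constants in the other parts of their theorem, for every $n$. Moreover, we show that $D$ equals the modulus of nonconvexity of the Lov\'asz extension in the $\ell_1$ norm, which gives a quantitative form of Lov\'asz's theorem with no loss in either direction and no dependence on $n$. Our main tool is a sharp coupling inequality, proved by uncrossing sets in an order that wastes no moves. We then strengthen the associated epigraph inequalities, and we show that improving the resulting worst-case guarantees by a constant factor takes exponentially many function evaluations.
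\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Approximate submodularity, Lov\'asz extension, convex closure, valid inequalities}

\section{Introduction}

Many methods in discrete optimization rest on a convex relaxation that is both tight and easy to evaluate. Submodular functions have such a relaxation. Let $\Omega=\{1,\dots,n\}$ with $n\ge2$, let $f:2^\Omega\to\R$, and write $f(s\mid A)=f(A\cup\{s\})-f(A)$. The function $f$ is \emph{submodular} if $f(s\mid B)\le f(s\mid A)$ whenever $A\subseteq B\subseteq\Omega\setminus\{s\}$. The largest amount by which this inequality fails is the \emph{marginal violation} $D[f]$. In this paper, we determine exactly how much of the convex structure of submodular functions remains when $D[f]>0$.

Two extensions of $f$ to $[0,1]^n$ are involved. The convex closure $F^C$ is the tightest convex relaxation, and the Lov\'asz extension $F^L$ can be computed from $n$ values of $f$. By a theorem of Lov\'asz (1983) \cite{Lovasz}, the submodularity of $f$, the convexity of $F^L$, and the identity $F^L=F^C$ are equivalent. This fact underlies the polymatroid inequalities of mixed-integer programming \cite{AN}. Ajayi, Lee, and Schaefer (2019) \cite{ALS} give an approximate version: for increasing $f$, the gap $F^L-F^C$ is at most $nD[f]$, and $F^L$ is convex up to the same additive error. They derive valid inequalities from this bound, but do not examine whether it is tight.

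Other studies of nearly submodular functions address different questions. Krause and Cevher (2010) \cite{KC} use the marginal violation to analyze the greedy algorithm. El Halabi and Jegelka (2020) \cite{EJ} compare $F^L$ and $F^C$ under multiplicative relaxations of diminishing returns, and obtain optimal guarantees for minimization in that model. Chierichetti, Dasgupta, and Kumar (2020) \cite{CDK} show that $f$ is within $O(n^2D[f])$ of a submodular function, which yields only a quadratic bound on the gap. Wu, He, and Tawarmalani (2026) \cite{WHT} compute convex closures of functions that are submodular on faces of the hypercube, and Luo and Yang (2026) \cite{LY} bound the error of the northwest-corner rule for nearly Monge matrices. To our knowledge, $nD[f]$ is the best published bound on the gap in terms of the marginal violation. We contribute the following results, none of which requires monotonicity:

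\begin{itemize}
\item In Section \ref{sec:metrics}, we split $D[f]$ into violations $D_s[f]\le D[f]$ of the individual elements, and we uncross a family of sets while paying only once for each misplaced element.
\item In Section \ref{sec:gap}, we prove that $F^L(x)-F^C(x)\le\sum_sD_s[f]\,x_s(1-x_s)$. For each $x$, we give a closed formula for the worst-case gap in terms of $D[f]$, and a function that attains it.
\item In Section \ref{sec:convex}, we characterize the violations exactly by a convexity inequality for $F^L$. We then replace the three factors $n$ in the theorem of \cite{ALS} by their optimal values $\lfloor n^2/4\rfloor/n$, $\lfloor n/2\rfloor$, and $\lfloor n/2\rfloor/2$, and we correct the constant in its converse.
\item In Section \ref{sec:valid}, we derive stronger epigraph inequalities. We show that these inequalities and our estimate of $F^C$ have asymptotically optimal worst-case error among all algorithms that evaluate $f$ subexponentially often.
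\end{itemize}

Several ingredients are classical: uncrossing, transportation duality, the sampling schemes of Madow (1949) \cite{Madow} and Deville and Till\'e (1998) \cite{DT}, and the hidden-set method for oracle lower bounds \cite{FMV,EJ}. The new point is that the worst case for the gap is attained by functions whose marginal values merely lie in short intervals. This reduces the question to a transportation problem that can be solved in closed form. Proofs are in Appendix \ref{app}.

\section{Approximate Submodularity Metrics and Uncrossing}\label{sec:metrics}

In this section, we define the metrics that we use and bound the cost of uncrossing in terms of them. Throughout, $f$ is normalized, that is, $f(\emptyset)=0$. We write $\chi_S$ for the characteristic vector of $S$, and $\one=\chi_\Omega$.

\subsection{Violations of Individual Elements}

\begin{definition}
The \emph{violation at $s\in\Omega$} is
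\[
D_s[f]\coloneqq\max\{f(s\mid B)-f(s\mid A): A\subseteq B\subseteq\Omega\setminus\{s\}\}\ge0,
\]
and the \emph{marginal violation} is $D[f]\coloneqq\max_sD_s[f]$.
\end{definition}

For increasing $f$, this is the marginal violation of \cite{ALS}. The definition there also allows $s\in B$, so for general $f$ our quantity is no larger than theirs. The following functions supply our extremal examples.

\begin{definition}
Given $d\in\R^n_+$, a normalized function $f$ is \emph{$d$-bounded} if $0\le f(s\mid A)\le d_s$ for all $s$ and $A$.
\end{definition}

A $d$-bounded function is increasing and has $D_s[f]\le d_s$. These functions form a small part of the class with $D_s[f]\le d_s$, which is closed under adding arbitrary submodular functions.

\subsection{The Cost of Uncrossing}

To \emph{uncross} two sets is to replace them by their union and intersection. We view this as moving the elements of $B\setminus A$ from $B$ to $A$. Moving $s$ costs at most $D_s[f]$.

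\begin{restatable}{lemma}{LemPair}\label{lem:pair}
For all $A,B\subseteq\Omega$, we have $f(A\cup B)+f(A\cap B)\le f(A)+f(B)+\sum_{s\in B\setminus A}D_s[f]$.
\end{restatable}

Repeated uncrossing turns any family into a chain, but the same copy of an element may be moved many times on the way. The next lemma rests on an order of operations that avoids this for all elements simultaneously.

\begin{restatable}{lemma}{LemChain}\label{lem:chain}
Let $S_1,\dots,S_N\subseteq\Omega$, and let $T_1\supseteq\dots\supseteq T_N$ be the chain in which every element occurs as often as it does in $S_1,\dots,S_N$. Then
\[
\sum_{j=1}^Nf(T_j)\le\sum_{j=1}^Nf(S_j)+\sum_{j=1}^N\ \sum_{s\in S_j\setminus T_j}D_s[f].
\]
\end{restatable}

The order is that of a selection sort that scans from the far end. On the copies of any one element, it makes the same exchanges as the partition step of Hoare (1962) \cite{Hoare}.

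\section{Sharp Bounds for Extensions of Approximately Submodular Functions}\label{sec:ext}

We first recall the two extensions; see Bach (2013) \cite{Bach} for the facts in this paragraph. For a permutation $\pi$ of $\Omega$, let $C^\pi_k=\{\pi_1,\dots,\pi_k\}$, with $C^\pi_0=\emptyset$, and define the greedy vector $\gamma^\pi$ by $\gamma^\pi_{\pi_k}=f(\pi_k\mid C^\pi_{k-1})$. Let $\Gamma(f)$ be the set of greedy vectors. For $x\in\R^n$, the Lov\'asz extension is $F^L(x)=\gamma^\pi\cdot x$, where $\pi$ is any permutation with $x_{\pi_1}\ge\dots\ge x_{\pi_n}$. It is positively homogeneous, and $F^L(x+c\one)=F^L(x)+cf(\Omega)$. For $x\in[0,1]^n$, let $\nu_x$ be the distribution of the level set $\{s:x_s>U\}$, where $U$ is uniform on $[0,1)$. A random set $S$ has \emph{marginals} $x$ if $\Prob(s\in S)=x_s$ for all $s$. Then
\begin{equation}\label{eq:ext}
F^L(x)=\E f(C)\ \text{ for } C\sim\nu_x,\qquad F^C(x)=\min\{\E f(S):S\text{ has marginals }x\}.
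\end{equation}
In particular, $F^C\le F^L$.

For $\alpha\in[0,1]$, define the convexity defect
\[
J_\alpha(x,y)\coloneqq F^L(\alpha x+(1-\alpha)y)-\alpha F^L(x)-(1-\alpha)F^L(y).
\]
We call $F^L$ \emph{$\epsilon$-approximately convex} if $J_\alpha(x,y)\le\epsilon$ for all $\alpha$ and all $x,y\in[0,1]^n$. The result that we improve is the following.

\begin{proposition}[Ajayi, Lee, and Schaefer 2019 {\cite[Theorem 2]{ALS}}]\label{prop:ALS}
If $f$ is normalized and increasing, then $\|F^L-F^C\|_\infty\le nD[f]$, the bound $\max_{\gamma\in\Gamma(f)}\gamma\cdot x\le F^C(x)+nD[f]$ holds on $[0,1]^n$, and $F^L$ is $nD[f]$-approximately convex.
\end{proposition}

\subsection{The Gap to the Convex Closure}\label{sec:gap}

Our basic result bounds the amount by which a random set can improve on $\nu_x$ by its transportation distance from $\nu_x$. The bound is exact for every distribution.

\begin{restatable}{theorem}{ThmCoupling}\label{thm:coupling}
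Let $\mu$ be a distribution on $2^\Omega$ with marginals $x$.
\begin{enumerate}[label=(\roman*)]
\item For every $f$ and every coupling $(S,C)$ of $\mu$ and $\nu_x$,
\[
F^L(x)-\E f(S)\le\sum_{s\in\Omega}D_s[f]\,\Prob(s\in S\setminus C).
\]
\item For every $d\in\R^n_+$, there is a $d$-bounded $f$ for which $F^L(x)-\E f(S)$ equals the minimum of $\sum_sd_s\Prob(s\in S\setminus C)$ over all such couplings.
\end{enumerate}
\end{restatable}

To obtain the worst-case gap at $x$, it remains to find the distribution with marginals $x$ that is farthest from $\nu_x$. The answer involves the following quantities, where $\fr{t}=t-\lfloor t\rfloor$.

\begin{definition}\label{def:Delta}
Let $x\in[0,1]^n$ have sorted coordinates $x_{(1)}\ge\dots\ge x_{(n)}$, and set $x_{(0)}=1$ and $x_{(n+1)}=0$. For $0\le k\le n$, let $\lambda_k=x_{(k)}-x_{(k+1)}$ and $X_k=\sum_{i=1}^kx_{(i)}$. Define
\[
\rho(x)\coloneqq\min_{0\le j\le n}\ \sum_{k=0}^n\lambda_k\fr{X_j-X_k},\qquad
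\Delta(x)\coloneqq\sum_{s\in\Omega}x_s(1-x_s)-\rho(x).
\]
\end{definition}

The $\lambda_k$ are nonnegative and sum to one, so $0\le\rho(x)<1$. We can now state our main result.

\begin{restatable}{theorem}{ThmGap}\label{thm:gap}
For every $f$ and every $x\in[0,1]^n$,
\[
F^L(x)-F^C(x)\le\sum_{s\in\Omega}D_s[f]\,x_s(1-x_s)
\qquad\text{and}\qquad
F^L(x)-F^C(x)\le\Delta(x)D[f].
\]
For every $x\in[0,1]^n$, there is an increasing $f$ with $D[f]\le1$ and $F^L(x)-F^C(x)=\Delta(x)$.
\end{restatable}

Thus, no bound in terms of $x$ and $D[f]$ can improve on Theorem \ref{thm:gap} at any point. In the first bound, an element contributes only if it is fractional and violates diminishing returns. That bound is tight up to a single violation, whatever the individual violations are.

\begin{restatable}{proposition}{PropWeighted}\label{prop:weighted}
For every $d\in\R^n_+$ and $x\in[0,1]^n$, there is a $d$-bounded $f$ with $F^L(x)-F^C(x)\ge\sum_sd_sx_s(1-x_s)-\max_sd_s$.
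\end{restatable}

\begin{remark}
The proof of Theorem \ref{thm:coupling}(i) also applies to functions defined only on the down-sets of a partial order on $\Omega$. One restricts the definition of $D_s$ to down-sets, and lists elements compatibly with the order. For a disjoint union of chains, this gives the following. Suppose $g:\{0,\dots,M\}^n\to\R$ satisfies $g(v+e_i)-g(v)\le g(u+e_i)-g(u)+d_i$ whenever $u\le v$ and $u_i=v_i<M$. If $Y$ and $Z$ are jointly distributed with the same one-dimensional marginals, and $Z$ is comonotone, then $\E g(Z)-\E g(Y)\le\frac12\sum_id_i\E|Y_i-Z_i|$. The case $d=0$ is the discrete form of the rearrangement inequality of Lorentz (1953) \cite{Lorentz}.
\end{remark}

\subsection{Approximate Convexity and Optimal Constants}\label{sec:convex}

Passing from $D[f]$ to $\epsilon$-approximate convexity and back loses a factor of order $n$. The loss disappears if the defect is measured relative to the distance between the two points, as in the notion of $\epsilon$-convexity of Jofr\'e, Luc, and Th\'era (1998) \cite{JLT}.

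\begin{restatable}{theorem}{ThmConvex}\label{thm:convex}
Let $d\in\R^n_+$. Then $D_s[f]\le d_s$ for all $s\in\Omega$ if and only if
\[
J_\alpha(x,y)\le\alpha(1-\alpha)\sum_{s\in\Omega}d_s|x_s-y_s|\qquad\text{for all }x,y\in[0,1]^n,\ \alpha\in[0,1].
\]
In particular, $D[f]$ is the least $c\ge0$ such that $J_\alpha(x,y)\le c\,\alpha(1-\alpha)\|x-y\|_1$ always holds.
\end{restatable}

The case $d=0$ is Lov\'asz's characterization of submodularity. With Theorems \ref{thm:gap} and \ref{thm:convex}, we obtain the optimal form of Proposition \ref{prop:ALS}.

\begin{restatable}{theorem}{ThmConstants}\label{thm:constants}
Let $m=\lfloor n/2\rfloor$. For every $f$, we have:
\begin{enumerate}[label=(\roman*)]
\item $\|F^L-F^C\|_\infty\le\dfrac{m(n-m)}{n}D[f]=\dfrac{\lfloor n^2/4\rfloor}{n}D[f]$.
\item $F^L(x)\le\max_{\gamma\in\Gamma(f)}\gamma\cdot x\le F^C(x)+mD[f]$ for all $x\in[0,1]^n$.
\item $F^L$ is $\frac m2D[f]$-approximately convex.
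\item If $F^L$ is $\epsilon$-approximately convex, then $D[f]\le2\epsilon$.
\end{enumerate}
For every $n\ge2$, each of the four constants is best possible, even among increasing functions.
\end{restatable}

\begin{remark}
The converse in \cite[Theorem 2]{ALS} is stated as $D[f]\le\epsilon$. The argument given there yields $D[f]\le2\epsilon$, and it is the argument that we use for (iv). The factor $2$ is needed, as the extension $F^L(x)=\min\{x_1,x_2\}$ shows.
\end{remark}

\section{Valid Inequalities and Their Optimality}\label{sec:valid}

We now turn to the epigraph $H_f=\mathrm{conv}\{(\chi_S,z):S\subseteq\Omega,\ z\ge f(S)\}$, whose lower boundary is the graph of $F^C$.

\subsection{Epigraph Inequalities}

The epigraph inequalities of \cite{ALS} have the form $\gamma^\pi\cdot x-nD[f]\le z$. The constant correction can be replaced by an affine one that vanishes at any chosen set of the chain.

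\begin{restatable}{proposition}{PropCuts}\label{prop:cuts}
Suppose $D_s[f]\le d_s$ for all $s$. For every permutation $\pi$ and $0\le k\le n$, the inequality
\[
\gamma^\pi\cdot x-\sum_{s\in C^\pi_k}d_s(1-x_s)-\sum_{s\notin C^\pi_k}d_sx_s\le z
\]
is valid for $H_f$ and is tight at $(\chi_{C^\pi_k},f(C^\pi_k))$. Given $\bar x\in[0,1]^n$, we can find with $n$ evaluations of $f$ such an inequality whose left side at $\bar x$ is $F^L(\bar x)-\sum_sd_s\min\{\bar x_s,1-\bar x_s\}$.
\end{restatable}

When $d_s\le D[f]$ for all $s$, each of these inequalities dominates $\gamma^\pi\cdot x-nD[f]\le z$ on the hypercube. Because one of them is tight at each set, they give an exact mixed-integer formulation of the epigraph.

\subsection{Optimality in the Value Oracle Model}

Suppose we know that $D[f]\le1$. With $n$ evaluations, Theorem \ref{thm:gap} places $F^C(\bar x)$ in an interval of length at most $n/4$, and Proposition \ref{prop:cuts} gives a valid inequality whose value at $\bar x$ is at least $F^L(\bar x)-n/2$. No efficient algorithm improves either constant.

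\begin{restatable}{proposition}{PropOracle}\label{prop:oracle}
Let $0<\eta<1$ and $\bar x=\frac12\one$. Consider a randomized algorithm that makes at most $q$ evaluations of $f$, and fix one of the following tasks:
\begin{enumerate}[label=(\roman*)]
\item return an interval of length less than $(1-\eta)n/4$ that contains $F^C(\bar x)$;
\item return an affine function $\ell$ such that $\ell(x)\le z$ is valid for $H_f$ and $\ell(\bar x)>F^L(\bar x)-(1-\eta)n/2$.
\end{enumerate}
If the algorithm succeeds with probability at least $2/3$ on every increasing $f$ with $D[f]\le1$, then $q\ge\frac16e^{\eta^2n/2}-2$.
\end{restatable}

\subsection{Illustrative Example}

Consider the constraint function of the knapsack instance in \cite[Section 4.3]{ALS}. It has $n=6$ and $f(S)=\sum_{s\in S}u_s+|S\cap\{5,6\}|^{1.1}$ for a fixed $u\in\R^6_+$. Let $\beta=2^{1.1}-2$. Then $f$ is a modular function plus $\beta$ times the indicator of $\{5,6\}\subseteq S$. Hence $D_5[f]=D_6[f]=\beta$, and the other violations are zero. Proposition \ref{prop:ALS} bounds the gap by $6\beta$. Theorem \ref{thm:gap} bounds it by $\beta x_5(1-x_5)+\beta x_6(1-x_6)\le\beta/2$. The actual gap is $\beta\big(\min\{x_5,x_6\}-\max\{0,x_5+x_6-1\}\big)$, which equals $\beta/2$ at $x_5=x_6=\frac12$.

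\section{Conclusion}

We have determined the worst-case error of the Lov\'asz extension in terms of the marginal violation, at every point and for every size of the ground set. The marginal violation is also exactly the $\ell_1$ modulus of nonconvexity of the extension. The resulting estimates and valid inequalities need only $n$ function values, and their worst-case errors are asymptotically optimal in the oracle model. We have not tested the inequalities computationally, and their effect within branch-and-cut remains to be studied.

\appendix
\section{Omitted Proofs}\label{app}

\LemPair*
\begin{proof}[Proof of Lemma \ref{lem:pair}]
Write $B\setminus A=\{s_1,\dots,s_r\}$ and $P_j=\{s_1,\dots,s_j\}$. Then
\[
f(A\cup B)-f(A)=\sum_{j=1}^rf(s_j\mid A\cup P_{j-1})\le\sum_{j=1}^r\Big(f\big(s_j\mid(A\cap B)\cup P_{j-1}\big)+D_{s_j}[f]\Big).
\]
The marginal values on the right sum to $f(B)-f(A\cap B)$.
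\end{proof}

\LemChain*
\begin{proof}[Proof of Lemma \ref{lem:chain}]
Start with $A_j=S_j$ for all $j$, and perform rounds $i=1,\dots,N$. In round $i$, for $j=N,N-1,\dots,i+1$ in this order, replace $(A_i,A_j)$ by $(A_i\cup A_j,A_i\cap A_j)$. We say that $s$ \emph{moves} in such a step if $s\in A_j\setminus A_i$ just before it. By Lemma \ref{lem:pair}, the step increases $\sum_jf(A_j)$ by at most the sum of $D_s[f]$ over the elements that move.

Fix $s$, and call position $j$ \emph{occupied} if $s\in A_j$. The number $r$ of occupied positions never changes, and $s\in T_j$ if and only if $j\le r$. If position $i$ is occupied at the start of round $i$, then $s$ does not move in that round. Otherwise, if some later position is occupied, $s$ moves exactly once, from the last occupied position to position $i$.

Suppose that position $i\le r$ is unoccupied at the start of round $i$. Then at most $r-1$ of the positions $1,\dots,r$ are occupied, so the last occupied position exceeds $r$. Hence $s$ moves from a position beyond $r$ to position $i$. Later rounds do not alter position $i$. It follows that after $r$ rounds the occupied positions are exactly $1,\dots,r$, and $s$ never moves again.

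The procedure therefore ends with $A_j=T_j$ for all $j$. Each move of $s$ lowers the number of occupied positions beyond $r$ by one. This number starts at $|\{j:s\in S_j\setminus T_j\}|$ and ends at zero, so $s$ moves exactly that many times. Adding the costs of all steps proves the lemma.
\end{proof}

\ThmCoupling*
\begin{proof}[Proof of Theorem \ref{thm:coupling}]
(i) Let $\pi$ sort $x$ in nonincreasing order. Let $Q$ be the set of all distributions of pairs $(S,C)\in2^\Omega\times\{C^\pi_0,\dots,C^\pi_n\}$ such that $\Prob(s\in S)=\Prob(s\in C)$ for every $s$. Then $Q$ is a rational polytope that contains the given coupling. By \eqref{eq:ext}, it suffices to prove that
\[
\E f(C)\le\E f(S)+\sum_sD_s[f]\,\Prob(s\in S\setminus C)
\]
throughout $Q$. This inequality is linear in the distribution, so we need only check the vertices of $Q$, which are rational. A rational point of $Q$ is the uniform distribution on a list $(S_1,T_1),\dots,(S_N,T_N)$, possibly with repetitions, which we may order so that $T_1\supseteq\dots\supseteq T_N$. Every element occurs equally often among the $S_j$ and among the $T_j$. The inequality is now Lemma \ref{lem:chain} divided by $N$.

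(ii) Consider the pseudometric $c(A,B)=\frac12\sum_{s\in A\triangle B}d_s$. Since $S$ and $C$ have the same marginals, every coupling satisfies $\E c(S,C)=\sum_sd_s\Prob(s\in S\setminus C)$. By Kantorovich--Rubinstein duality \cite[Chapter 1]{Villani}, applied after identifying sets at distance zero, there is a function $h$ with $|h(A)-h(B)|\le c(A,B)$ for all $A,B$ such that $\E h(C)-\E h(S)$ is the minimum of $\E c(S,C)$ over all couplings. Let $f(A)=h(A)-h(\emptyset)+\frac12\sum_{s\in A}d_s$. Then $f$ is $d$-bounded, and $\E f(C)-\E f(S)=\E h(C)-\E h(S)$.
\end{proof}

\ThmGap*
\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $S$ attain the minimum in \eqref{eq:ext}. If $C\sim\nu_x$ is independent of $S$, then $\Prob(s\in S\setminus C)=x_s(1-x_s)$, and Theorem \ref{thm:coupling} gives the first bound.

For the remaining claims, relabel so that $x_1\ge\dots\ge x_n$, and let $C_k=\{1,\dots,k\}$. The distribution $\nu_x$ gives mass $\lambda_k$ to $C_k$. Since $\sum_{k\ge s}\lambda_k=x_s$, we have $\sum_kk\lambda_k=X_n$ and $\sum_k\lambda_kX_k=\sum_sx_s^2$. Define $\psi(t)=\sum_k\lambda_k\fr{t-X_k}$ for $t\in\R$. This function is $1$-periodic and right-continuous, and it increases between consecutive points of $\{X_0,\dots,X_n\}+\mathbb Z$. Hence $\min_t\psi(t)=\rho(x)$. The identity $\lceil y\rceil=y+\fr{-y}$ gives
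\begin{equation}\label{eq:psi}
t+\sum_{k=0}^n\lambda_k\lceil X_k-t\rceil=\sum_sx_s^2+\psi(t)\ge X_n-\Delta(x),
\end{equation}
with equality when $t$ minimizes $\psi$.

\emph{The second bound.} Choose a coupling of $S$ and $C\sim\nu_x$ that maximizes $\E|S\cap C|$. By duality for the transportation problem,
\[
\E|S\cap C|=\min_{a,b}\Big\{\sum_{k=0}^n\lambda_ka_k+\E\, b(S)\ :\ a_k+b(A)\ge|A\cap C_k|\text{ for all }k\text{ and all }A\subseteq\Omega\Big\}.
\]
The constraint matrix is the incidence matrix of a bipartite graph, so it is totally unimodular. The right sides are integers, so there is an integral optimal solution $(a,b)$ \cite[Chapter 19]{Schrijver}. Put $t=\E\,b(S)$. Setting $A=S$ in the constraints and taking expectations gives $a_k+t\ge X_k$. Since $a_k$ is an integer, $a_k\ge\lceil X_k-t\rceil$. By \eqref{eq:psi}, $\E|S\cap C|\ge X_n-\Delta(x)$. As $\E|S|=X_n$, we conclude that $0\le\E|S\setminus C|\le\Delta(x)$. Theorem \ref{thm:coupling} now gives the second bound.

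\emph{Attainment.} Let $t$ minimize $\psi$, let $a_k=\lceil X_k-t\rceil$, and define
\[
g(A)=\max_{0\le k\le n}\big(|A\cap C_k|-a_k\big),\qquad f(A)=g(A)-g(\emptyset).
\]
Then $f$ is $\one$-bounded, so it is increasing and $D[f]\le1$. Since $g(C_k)\ge k-a_k$, the equality case of \eqref{eq:psi} gives
\[
\E g(C)\ge X_n-\sum_k\lambda_ka_k=\Delta(x)+t\qquad\text{for }C\sim\nu_x.
\]
Next, we use systematic sampling \cite{Madow}. Let $U$ be uniform on $[0,1)$, so that $\E\lfloor y+U\rfloor=y$ for every real $y$. The differences $\lfloor X_s+U\rfloor-\lfloor X_{s-1}+U\rfloor$ lie in $\{0,1\}$ and have means $x_s$. They form the characteristic vector of a random set $S'$ with marginals $x$, and $|S'\cap C_k|=\lfloor X_k+U\rfloor$. Because $X_k-a_k\le t$,
\[
g(S')=\max_k\lfloor X_k-a_k+U\rfloor\le\lfloor t+U\rfloor,
\]
so $\E g(S')\le t$. Therefore $F^L(x)-F^C(x)\ge\E g(C)-\E g(S')\ge\Delta(x)$. The second bound shows that equality holds.
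\end{proof}

\PropWeighted*
\begin{proof}[Proof of Proposition \ref{prop:weighted}]
Relabel so that $x_1\ge\dots\ge x_n$, and let $C_k=\{1,\dots,k\}$. Put $W_k(y)=\sum_{s\le k}d_s(y_s-x_s)$ and $f(A)=\max_{0\le k\le n}W_k(\chi_A)$. Then $f$ is normalized and $d$-bounded, and
\[
F^L(x)\ge\sum_k\lambda_kW_k(\chi_{C_k})=\sum_sd_sx_s(1-x_s).
\]

We round $y=x$ by a weighted form of the pivotal method \cite{DT}. First round each coordinate with $d_s=0$ at random, preserving its mean. While at least two coordinates are fractional, take the first two, $i$ and $j$. Consider the segment in $[0,1]^2$ through $(y_i,y_j)$ on which $d_iy_i+d_jy_j$ is constant, and move to one of its endpoints at random, preserving the mean. This makes at least one of the two coordinates integral. If one fractional coordinate remains at the end, round it at random, again preserving its mean. The result is $\chi_S$ for a random set $S$ with marginals $x$.

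Fix $k$. The value $W_k(y)$ is initially zero, and a step does not change it if $C_k$ contains at least two fractional coordinates. Once $C_k$ contains at most one, only that coordinate of $C_k$ can still change. Hence $W_k(\chi_S)\le\max_sd_s$ for all $k$, and $F^C(x)\le\E f(S)\le\max_sd_s$.
\end{proof}

\ThmConvex*
\begin{proof}[Proof of Theorem \ref{thm:convex}]
Suppose $D_s[f]\le d_s$ for all $s$, and let $v=\alpha x+(1-\alpha)y$. Let $U$ be uniform on $[0,1)$ and $C=\{s:v_s>U\}$. Using an independent coin, let $S=\{s:x_s>U\}$ with probability $\alpha$, and $S=\{s:y_s>U\}$ otherwise. Then $S$ has marginals $v$, and $F^L(v)-\E f(S)=J_\alpha(x,y)$. Moreover,
\[
\Prob(s\in S\setminus C)=\alpha\max\{0,x_s-v_s\}+(1-\alpha)\max\{0,y_s-v_s\}=\alpha(1-\alpha)|x_s-y_s|.
\]
Theorem \ref{thm:coupling} gives the inequality.

Conversely, suppose the inequality holds, and let $A\subseteq B\subseteq\Omega\setminus\{s\}$. Put $y=\frac12(\chi_A+\chi_B)$ and $x=y+\chi_{\{s\}}$. By \eqref{eq:ext},
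\begin{gather*}
2F^L(y)=f(A)+f(B),\qquad 2F^L(x)=f(A\cup\{s\})+f(B\cup\{s\}),\\
2F^L\big(\tfrac12(x+y)\big)=f(A)+f(B\cup\{s\}).
\end{gather*}
Thus $\frac14\big(f(s\mid B)-f(s\mid A)\big)=J_{1/2}(x,y)\le\frac14d_s$, and so $D_s[f]\le d_s$.
\end{proof}

The next lemma extends an estimate in the appendix of \cite{ALS}, which is the case $k=0$ with each $D_s[f]$ replaced by $D[f]$.

\begin{lemma}\label{lem:greedy}
For every permutation $\pi$, every $0\le k\le n$, and every $S\subseteq\Omega$,
\[
\gamma^\pi\cdot\chi_S\le f(S)+\sum_{s\in S\triangle C^\pi_k}D_s[f].
\]
\end{lemma}

\begin{proof}
Relabel so that $\pi$ is the identity, drop it from the notation, and let $T=S\cap C_k$. Add the elements of $S\setminus C_k$ to $T$ in increasing order. Each $s$ is added to a subset of $C_{s-1}$, so
\[
f(S)-f(T)\ge\sum_{s\in S\setminus C_k}(\gamma_s-D_s[f]).
\]
Now add instead the elements of $C_k\setminus S$ to $T$ in increasing order. Each $s$ is added to a superset of $C_{s-1}$, so
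\[
f(C_k)-f(T)\le\sum_{s\in C_k\setminus S}(\gamma_s+D_s[f]).
\]
Subtract the second inequality from the first and use $f(C_k)=\sum_{s\in C_k}\gamma_s$.
\end{proof}

\ThmConstants*
\begin{proof}[Proof of Theorem \ref{thm:constants}]
(i) By Theorem \ref{thm:gap}, it suffices to show that $\Delta(x)\le m(n-m)/n$. Assume $x_1\ge\dots\ge x_n$ and put $v=x-\frac12\one$. Then $\Delta(x)=\frac n4-\|v\|_2^2-\rho(x)$, which settles the case of even $n$. For $n=2m+1\ge3$, we must show that
\begin{equation}\label{eq:odd}
\|v\|_2^2+\rho(x)\ge\frac1{4n}.
\end{equation}
We may assume $\|v\|_2<1/(2\sqrt n)$. Then $\sigma=\sum_sv_s$ satisfies $\sigma^2\le n\|v\|_2^2<\frac14$. Since $X_n=m+\frac12+\sigma$, we have $r\coloneqq\fr{X_n}=\frac12+\sigma$. Centering a vector does not increase its Euclidean norm, so $|v_s-\sigma/n|\le\|v\|_2<\frac1{2\sqrt n}\le\frac{n-1}{2n}$ for all $s$. It follows that
\[
\lambda_n=\tfrac12+v_n\ge\frac rn,\qquad\lambda_0=\tfrac12-v_1\ge\frac{1-r}n.
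\]
Let $\psi$ be as in the proof of Theorem \ref{thm:gap}. For $t\in[0,r)$, its term with $k=n$ is at least $\lambda_n(1-r)$. For $t\in[r,1)$, its term with $k=0$ is at least $\lambda_0r$. Therefore
\[
\rho(x)\ge\frac{r(1-r)}n=\frac1{4n}-\frac{\sigma^2}n\ge\frac1{4n}-\|v\|_2^2,
\]
which is \eqref{eq:odd}.

(ii) The first inequality follows from the definition of $F^L$. Lemma \ref{lem:greedy} with $k=0$ and $k=n$ gives $\gamma\cdot\chi_S\le f(S)+\min\{|S|,n-|S|\}D[f]\le f(S)+mD[f]$ for all $\gamma\in\Gamma(f)$. Take expectations over a random set $S$ that attains $F^C(x)$.

(iii) The defect $J_\alpha$ is positively homogeneous in the pair $(x,y)$, and it does not change when a multiple of $\one$ is added to either argument. Let $x,y\in[0,1]^n$ and $c\in\R$. For small $\tau>0$, the points $\frac12\one+\tau x$ and $\frac12\one+\tau(y+c\one)$ lie in $[0,1]^n$. Applying Theorem \ref{thm:convex} to them and dividing by $\tau$ gives
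\[
J_\alpha(x,y)\le\tfrac14D[f]\,\|x-y-c\one\|_1.
\]
Let $c$ be a median of the numbers $x_s-y_s\in[-1,1]$. The norm is then the sum of the $m$ largest of these numbers minus the sum of the $m$ smallest, which is at most $2m$.

(iv) For $A\subseteq B\subseteq\Omega\setminus\{s\}$, \eqref{eq:ext} gives $J_{1/2}(\chi_{A\cup\{s\}},\chi_B)=\frac12\big(f(s\mid B)-f(s\mid A)\big)$, and this is at most $\epsilon$.

\emph{Optimality.} Let $f(S)=\max\{0,|S|-m\}$. This function is increasing, and $D[f]=1$ because $1\le m\le n-1$. At $x=\frac mn\one$, we have $F^L(x)=m(n-m)/n$, while a uniformly random $m$-element set shows that $F^C(x)=0$. Hence (i) is tight. If $\gamma$ is the greedy vector of the identity permutation and $T$ consists of the last $m$ elements, then $\gamma\cdot\chi_T=m$ and $F^C(\chi_T)=0$. Hence (ii) is tight. If $A$ and $B$ are disjoint $m$-element sets, then $J_{1/2}(\chi_A,\chi_B)=\frac12f(A\cup B)=m/2$. Hence (iii) is tight.

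For (iv), let $f(S)=1$ if $\{1,2\}\subseteq S$, and $f(S)=0$ otherwise, so that $F^L(x)=\min\{x_1,x_2\}$. Then $D_1[f]=D_2[f]=1$ and the other violations are zero. By Theorem \ref{thm:convex}, $F^L$ is $\frac12$-approximately convex, while $D[f]=1$.
\end{proof}

\PropCuts*
\begin{proof}[Proof of Proposition \ref{prop:cuts}]
At $x=\chi_S$, the left side is $\gamma^\pi\cdot\chi_S-\sum_{s\in S\triangle C^\pi_k}d_s$. This is at most $f(S)$ by Lemma \ref{lem:greedy}, with equality for $S=C^\pi_k$. For the last claim, let $\pi$ sort $\bar x$ in nonincreasing order and let $k=|\{s:\bar x_s\ge\frac12\}|$.
\end{proof}

\PropOracle*
\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Let $b=(1-\eta)n/2$ and $p=e^{-\eta^2n/2}$. Let $R\subseteq\Omega$ be uniformly random and independent of the random bits of the algorithm, and put $h_R(S)=\max\{0,b-|S\triangle R|\}$. For a fixed $S$, the size $|S\triangle R|$ is binomial with parameters $n$ and $\frac12$. Hoeffding's inequality gives $\Prob(h_R(S)\ne0)\le p$. We compare each run below with the \emph{reference run} on $f_0(S)=|S|$ that uses the same random bits. The queries and the output of the reference run are independent of $R$.

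(i) Let $f_R(S)=|S|-\frac12\max\{h_R(S),h_{R^c}(S)\}+c_R$, where the constant $c_R$ normalizes $f_R$. All marginal values lie in $[\frac12,\frac32]$, so $f_R$ is increasing and $D[f_R]\le1$. Except with probability at most $2(q+1)p$, both $h_R$ and $h_{R^c}$ vanish on $\emptyset$ and on all queries of the reference run. In that event, $c_R=0$ and the runs on $f_0$ and $f_R$ return the same interval. The convex closure of $f_0$ at $\bar x$ is $n/2$, while that of $f_R$ is at most $\frac12(f_R(R)+f_R(R^c))=n/2-b/2$. An interval of length less than $b/2$ cannot contain both values, so one of the runs fails. However, both runs succeed with probability at least $\frac13$. Thus $2(q+1)p\ge\frac13$.

(ii) Let $g_R(S)=|S|-h_R(S)+h_R(\emptyset)$. The marginal values of $s$ lie in $[0,1]$ if $s\in R$, and in $[1,2]$ otherwise. Hence $g_R$ is increasing and $D[g_R]\le1$. Let $\ell$ be the output of the reference run, and let $\ell'(x)=\ell(x)-\one\cdot x$. Except with probability at most $(q+2)p$, the function $h_R$ vanishes on $\emptyset$, on $\Omega$, and on all queries of the reference run. In that event, the run on $g_R$ also returns $\ell$, and the Lov\'asz extension of $g_R$ at $\bar x$ is $n/2$. Success then requires both $\ell'(\bar x)>-b$ and $\ell'(\chi_R)\le-b$. Since $\ell'(\chi_R)+\ell'(\chi_{R^c})=2\ell'(\bar x)$, these two conditions hold for at most one set in each complementary pair. As $\ell$ is independent of $R$, they hold with probability at most $\frac12$. Thus $\frac23\le\frac12+(q+2)p$.

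In both cases, $q\ge\frac1{6p}-2$.
\end{proof}

\end{document}
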